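# Sampling GMRFs with Polylogarithmically Many Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of tree-structured subproblems needed to sample from a Gaussian Markov random field is studied. We prove that every walk-summable information matrix $J$ on $n$ nodes is dominated by a random matrix, supported on a spanning forest of its graph, whose expected inverse is at least $J^{-1}/O(\log^2 n)$. Subgraph correction with a fresh forest at each iteration therefore converges at rate $\Omega(1/\log^2 n)$, regardless of the graph, the weights and the condition number. Earlier guarantees of this kind for tree-based iterations needed polynomially many steps. The construction also gives a spectral counterpart of the probabilistic tree embeddings known for distances and cuts. For diagonally dominant models, forests with an inverse-polylogarithmic rate can be drawn in nearly linear time. Lower bounds show that changing the forest, reweighting it, and some restriction on the model are all necessary.

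## 1 Introduction and Background

A Gaussian Markov random field (GMRF) with information matrix $J\succ0$ and potential vector $h$ is the distribution $\mathcal N(\mu,J^{-1})$, where $\mu=J^{-1}h$. On a forest, its mean and an exact sample can be obtained in linear time. This paper asks how many calls to such forest algorithms are needed when the graph has cycles.

The embedded trees algorithm [2] computes $\mu$ by iterating a splitting $J=J_{\mathcal T}-K$ with $J_{\mathcal T}$ tree-structured. Liu, Kosut and Willsky [1] turned it into a sampler, called subgraph correction. They suggested varying the subgraph, and asked about the trade-off between the convergence rate and the cost of an iteration. Convergence with varying subgraphs is established in [3, 4], but without a rate that is uniform over the model parameters.

To our knowledge, the best uniform bound for a tree-based iteration on a diagonally dominant model with $m$ edges is $\tilde O(m^{1/3})$ steps, using conjugate gradients with a low-stretch tree [6]. Polynomial acceleration is also available for samplers [7]. Nearly linear time solvers and samplers exist [8–11], but they use recursive hierarchies of graphs with cycles. Among them, [9] is closest in spirit, since it controls the expected inverse of a random preconditioner.

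In this paper, we show that polylogarithmically many forests suffice for every walk-summable model. The main result is an approximation theorem of the type known for shortest-path distances [12] and cut capacities [13], now for covariances. Our improvement is in the number of tree computations. We do not improve the sequential running time of the fastest linear solvers, and our fast construction uses one for preprocessing.

Several ideas in the proofs come from earlier work. Resampling the amplitudes of localized functions is the basis of multigrid Monte Carlo [14], and random elimination orders appear in [15]. Smooth functions on random cells are used in [16, 17], and exponential clocks in [18]. Bounding distances between harmonic measures by entropy follows [19].

## 2 Sampling GMRFs with Changing Forests

Throughout, $n\ge2$, arithmetic is exact, and $c,C$ are positive absolute constants. A model is *walk-summable* if, after scaling it to $J=I-R$ with unit diagonal, the entrywise absolute value $|R|$ has spectral radius below one. This class includes all attractive and all strictly diagonally dominant models [5].

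Scaling the variables by the positive vector $(I-|R|)^{-1}\mathbf 1$ makes $J$ strictly diagonally dominant. Scaling preserves sparsity patterns and matrix inequalities, so we may assume the following form. Add a node $0$ to the node set $V$, and put $f(0)=0$ for $f\in\mathbb R^V$. Then

$$\|f\|_J^2:=f^TJf=\sum_{xy}w_{xy}(\nabla_{xy}f)^2,\qquad \nabla_{xy}f=f(x)-\sigma_{xy}f(y).\tag{1}$$

The sum is over the edges of a connected graph on $V\cup\{0\}$, with $w_{xy}>0$, $\sigma_{xy}=\pm1$ and $J_{xx}=\sum_yw_{xy}$.

Suppose each node lies in the supports of at most $D$ of the vectors $g_i$. Cauchy–Schwarz on each edge gives $\|\sum_i a_ig_i\|_J^2\le2D\sum_i a_i^2\|g_i\|_J^2$, and hence

$$\sum_ig_ig_i^T\preceq 2D\,\max_i\|g_i\|_J^2\;J^{-1}.\tag{2}$$

A *cell family* $\Phi$ is a set of nonzero vectors with disjoint supports, which we call cells. Zero vectors produced by our constructions are always discarded. Define

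$$M(\Phi)=\sum_{\phi\in\Phi}\frac{\phi\phi^T}{\|\phi\|_J^2}\preceq 2J^{-1}.$$

Every cell family yields a splitting.

**Lemma 1.** *Given $\Phi$, one can construct in time $O(m+n)$ a matrix $J_{\mathcal T}$, supported on a spanning forest of the graph of $J$, such that $K=J_{\mathcal T}-J\succeq0$ and $J_{\mathcal T}^{-1}\succeq M(\Phi)/4$. A sample from $\mathcal N(0,K)$ can be drawn in time $O(m+n)$.*

*Proof.* Split each $\phi$ along the connected components of its support. The pieces are $J$-orthogonal, so by Cauchy–Schwarz this can only increase $M$. Add a singleton cell for each uncovered node. Now $\psi=\sum_i\phi_i$ vanishes nowhere on $V$.

Choose a spanning tree and a root $o_i$ in each cell, and let $\mathcal T$ be the union of the trees. For $f\in\mathbb R^V$ put

$$a_i=\frac{f(o_i)}{\psi(o_i)},\qquad z=f-\sum_ia_i\phi_i,\qquad Q(f)=\sum_{xy\in\mathcal T}\Big(\frac{f(x)}{\psi(x)}-\frac{f(y)}{\psi(y)}\Big)^2=Q(z).$$

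With $\Lambda=n\sum_xJ_{xx}\psi(x)^2$, define the forest-structured matrix $J_{\mathcal T}$ by

$$f^TJ_{\mathcal T}f=4\sum_ia_i^2\|\phi_i\|_J^2+4\Lambda Q(f).\tag{3}$$

Each $\nabla_{xy}f$ is a sum of four terms $\xi_1,\dots,\xi_4$, some possibly zero: $z(x)$, $-\sigma_{xy}z(y)$, and two terms of the form $a_i\nabla_{xy}\phi_i$. Since $4\sum_k\xi_k^2-(\sum_k\xi_k)^2=\sum_{k<l}(\xi_k-\xi_l)^2$,

$$f^TKf=\sum_{xy}w_{xy}\sum_{k<l}(\xi_k-\xi_l)^2+4\Big(\Lambda Q(z)-\sum_xJ_{xx}z(x)^2\Big).$$

The vector $z$ vanishes at the roots, so $z(x)^2\le n\psi(x)^2Q(z)$. The last bracket is therefore a nonnegative forest-structured form in the other entries of $z$. Eliminating leaves writes it as a sum of at most $n$ squares, each involving at most two entries. Thus $K=A^TA$, where $A$ is a product of two explicit matrices with $O(m+n)$ nonzero entries. Applying $A^T$ to a standard Gaussian vector samples $\mathcal N(0,K)$.

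Finally, $b^TJ_{\mathcal T}^{-1}b=\max_f(2b^Tf-f^TJ_{\mathcal T}f)$. Restricting to $f=\sum_ia_i\phi_i$, for which $Q(f)=0$, gives the lower bound $b^TM(\Phi)b/4$. ∎

The sampler is summarized in Algorithm 1. Steps (c) and (d) are those of [1], and only the splitting is new.

> **Algorithm 1** Subgraph Correction with Changing Forests
>
> **Input:** $J$, $h$ and an initial vector $X^{(0)}$. For $t=1,2,\dots$:
>
> (a) Draw an independent cell family as in Section 4.
>
> (b) Form $J_{\mathcal T_t}$ by (3), and set $K_t=J_{\mathcal T_t}-J$.
>
> (c) Draw $e^{(t)}\sim\mathcal N(0,K_t)$.
>
> (d) Draw $X^{(t)}$ from the forest model with information matrix $J_{\mathcal T_t}$ and potential vector $h+K_tX^{(t-1)}+e^{(t)}$.

Steps (b)–(d) cost $O(m+n)$. Step (a) depends only on $J$, so it can be done in advance.

## 3 Theoretical Results

We first state the results and then derive them from Proposition 1, which is proved in Section 4.

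**Theorem 1.** *For every walk-summable $J$ there is a random matrix $J_{\mathcal T}$ of the form (3), supported on a spanning forest of the graph of $J$, such that*

$$J_{\mathcal T}\succeq J\ \text{ always},\qquad \mathbb E\,J_{\mathcal T}^{-1}\succeq\gamma J^{-1},\qquad\gamma=c/\log^2n.$$

*It can be drawn in expected time $O(n^3)$.*

*If $J$ is given in the form (1) and $W=\max w_{xy}/\min w_{xy}$, then such a matrix with $\gamma=c/\log^{11}n$ can be drawn in expected time $O((m+n)\log^{C}n\,\log(2W))$.*

Write $N_t=J^{1/2}J_{\mathcal T_t}^{-1}J^{1/2}$ and $P_t=(I-N_t)\cdots(I-N_1)$. In whitened coordinates, $P_t$ is the error operator of both the sampler and the embedded trees iteration.

**Corollary 1.** *Let $\tau_t$ be the total variation distance between $\mathcal N(\mu,J^{-1})$ and the law of $X^{(t)}$ given the splittings. Then*

$$\mathbb E\,\tau_t^2\le2\big(n+\|X^{(0)}-\mu\|_J^2\big)(1-\gamma)^t.$$

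*For $t=\lceil4\gamma^{-1}\ln n\rceil$, we have $\|P_t\|\le1/n$ with probability at least $1-1/n$. Hence one list of $O(\log^3n)$ forests, used periodically, reduces the error by a factor of $n$ per period, for every $h$ and every start.*

If the tree need not be a subgraph, it can be taken to be an ordinary electrical network.

**Theorem 2.** *For every connected weighted graph on $n$ nodes with Laplacian $L$, there is a random weighted tree on the same nodes whose Laplacian $L_T$ satisfies $L_T\succeq L$ always and $\mathbb E\,L_T^+\succeq cL^+/\log^2n$.*

**Corollary 2.** *For walk-summable $J$, the inequalities $cJ^{-1}/\log^2n\preceq\Sigma\preceq J^{-1}$ hold for the covariance $\Sigma$ of some sum of $O(\log^3n)$ independent GMRFs on spanning forests. They also hold for some $\Sigma=FF^T$ where $F$ has $O(\log^3n)$ nonzero entries per row.*

**Proposition 1.** *Let $J$ have the form (1).*

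*(a) There is a random cell family with $\mathbb E\,M(\Phi)\succeq cJ^{-1}/\log^2n$ that can be drawn in expected time $O(n^3)$. Its vectors are nonnegative if every $\sigma_{xy}=1$.*

*(b) There is one with $\mathbb E\,M(\Phi)\succeq cJ^{-1}/\log^{11}n$ that can be drawn in expected time $O((m+n)\log^{C}n\,\log(2W))$.*

Theorem 1 follows at once from Proposition 1 and Lemma 1.

*Proof of Corollary 1.* Let $Y_t=J^{1/2}(X^{(t)}-\mu)$. Then $Y_t$ equals $(I-N_t)Y_{t-1}$ plus independent centered Gaussian noise with covariance

$$J^{1/2}J_{\mathcal T_t}^{-1}(K_t+J_{\mathcal T_t})J_{\mathcal T_t}^{-1}J^{1/2}=I-(I-N_t)^2.$$

Given the splittings, it follows that $Y_t\sim\mathcal N(P_tY_0,\,I-P_tP_t^T)$.

Since $0\preceq N_t\preceq I$, we have $\mathbb E(I-N_t)^2\preceq(1-\gamma)I$. By independence, $\mathbb E\|P_ta\|^2\le(1-\gamma)^t\|a\|^2$ for every $a$, and so $\mathbb E\|P_t\|_F^2\le n(1-\gamma)^t$. Markov's inequality gives the second claim.

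If $\|P_t\|_F^2\le1/2$, use $-s-\ln(1-s)\le s$ on $[0,1/2]$. The relative entropy of $Y_t$ with respect to $\mathcal N(0,I)$ is then at most $(\|P_tY_0\|^2+\|P_t\|_F^2)/2$. Pinsker's inequality gives $\tau_t^2\le2(\|P_tY_0\|^2+\|P_t\|_F^2)$, a bound that is trivial when $\|P_t\|_F^2>1/2$. Taking expectations gives the first claim. ∎

*Proof of Theorem 2.* Call one node $0$, and delete its row and column from $L$ to obtain $J$. Draw $\Phi$ from Proposition 1(a) and add singletons for uncovered nodes. An arbitrarily small perturbation, which affects only $c$, makes the values of each $\phi_i$ positive and distinct on its cell.

Join the nodes of each cell into a path that starts at $0$ and visits them in increasing order of $\phi_i$. The union of these paths is the tree. For $f$ with $f(0)=0$, let $f_i$ be its restriction to cell $i$, extended by zero. Let $I_i(x,y)$ be the segment of path $i$ between $x$ and $y$, where nodes outside the cell are placed at $0$. Two applications of Cauchy–Schwarz give

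$$(\nabla_{xy}f)^2\le2\sum_i(\nabla_{xy}f_i)^2\le2\sum_i|\nabla_{xy}\phi_i|\sum_{uv\in I_i(x,y)}\frac{(f(u)-f(v))^2}{|\phi_i(u)-\phi_i(v)|}.$$

Summing the right side with weights $w_{xy}$ defines a tree Laplacian $L_T\succeq L$. At $f=\sum_ia_i\phi_i$ its quadratic form equals $2\sum_ia_i^2\|\phi_i\|_J^2$. The variational argument of Lemma 1 gives $b^TL_T^+b\ge b_V^TM(\Phi)b_V/2$ for $b\perp\mathbf 1$. Since $b^TL^+b=b_V^TJ^{-1}b_V$, taking expectations completes the proof. ∎

*Proof of Corollary 2.* Consider $t$ i.i.d. matrices between $0$ and $I$ with mean at least $\gamma I$. By the matrix Chernoff bound [20], their average is at least $\gamma I/2$ with probability at least $1-ne^{-\gamma t/8}$. Apply this with $t=O(\log^3n)$ to the $N_s$ for the first claim, and to copies of $J^{1/2}M(\Phi)J^{1/2}/2$ for the second. ∎

## 4 On Selecting the Forests

We choose random seeds, attach a harmonic function to each, and let these functions compete for the nodes. The competition must leave disjoint supports, preserve each function on average, and add little energy.

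**Random Seeds** For $S\subseteq V$ and $v\in S$, let $p_v$ minimize $\|f\|_J$ subject to $f(v)=1$ and $f=0$ on $S\setminus\{v\}$. Put $d_v=\|p_v\|_J^2$. The vector $Jp_v$ is supported on $S$, so

$$p_v^TJg=d_v\,g(v)\quad\text{whenever }g=0\text{ on }S\setminus\{v\}.\tag{4}$$

Let $H_n=\sum_{k\le n}1/k$. Choose $k\in\{1,\dots,n\}$ with probability $1/(kH_n)$, and then choose $S$ uniformly among sets of size $k$.

**Lemma 2.** $\ \mathbb E\sum_{v\in S}p_vp_v^T/d_v=J^{-1}/H_n$.

*Proof.* Order the nodes as $v_1,\dots,v_n$, and let $g_k$ be $p_{v_k}$ for the set $S_k=\{v_1,\dots,v_k\}$. For $l>k$, the vector $g_l$ vanishes on $S_k$. By (4), the $g_k$ form a $J$-orthogonal basis, so $\sum_kg_kg_k^T/\|g_k\|_J^2=J^{-1}$. Now average over a uniformly random order, under which $S_k$ is uniform and $v_k$ is uniform in $S_k$. ∎

Fix $S$ with $|S|=k$, and put $\bar S=S\cup\{0\}$. Let $L$ be the Laplacian of the weights $w$ on $V\cup\{0\}$, ignoring signs. For $u\in\bar S$, let $\pi_u(x)$ be the probability that the random walk with these weights, started at $x$, first meets $\bar S$ at $u$. Then $L\pi_u$ vanishes off $\bar S$.

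For $v\in S$, the value $p_v(x)$ is the expectation of the product of the signs along this walk times the indicator that it ends at $v$. Hence $|p_v|\le\pi_v$. With $\bar d_v=\pi_v^TL\pi_v$, we have

$$\pi_v^TLg=\bar d_v\,g(v)\ \text{ whenever }g=0\text{ on }\bar S\setminus\{v\},\qquad\text{and}\qquad\bar d_v\le d_v.\tag{5}$$

The inequality holds because $\pi_v$ minimizes unsigned energy for its boundary values, while $|p_v|$ has the same boundary values and unsigned energy at most $d_v$.

Define

$$q_u=\pi_u+\frac1{k+1},\qquad r_v=\frac{p_v}{q_v},\qquad\delta(a,b)=\frac{(a-b)^2}{\max(a,b)},\qquad\Delta(x,y)=\sum_{u\in\bar S}\delta(q_u(x),q_u(y)).$$

Note that $\sum_uq_u\equiv2$, $|r_v|\le1$ and $r_v^2q_v\le\pi_v$. The next lemma is the central estimate. Its last part bounds the variation of all competitors, as seen from $v$, by the energy of $v$ alone.

**Lemma 3.** *For every $v\in S$,*

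$$\sum_{xy}w_{xy}\,(q_v(x)+q_v(y))\,(\nabla_{xy}r_v)^2\le2d_v,\tag{6}$$

$$\sum_{xy}w_{xy}\,\delta(q_v(x),q_v(y))\le d_v\ln(k+2),\tag{7}$$

$$\sum_{xy}w_{xy}\,(\pi_v(x)+\pi_v(y))\,\Delta(x,y)\le2d_v\ln(k+2).\tag{8}$$

*Proof.* Dropping the subscript $v$ and expanding $p=rq$ gives

$$(q(x)+q(y))(\nabla_{xy}r)^2=2\,\nabla_{xy}p\,\nabla_{xy}r-(q(x)-q(y))(r(x)^2-r(y)^2).$$

By (4) and (5), the weighted sum of the right side is $2d_vr(v)-\bar d_vr(v)^2\le2d_v$. This proves (6).

For (7), use $\delta(a,b)\le(a-b)(\ln a-\ln b)$ and apply (5) to $g=\ln((k+1)q_v)$.

For (8), let $\Psi=\sum_uq_u\ln q_u$. Taylor's theorem for $s\ln s$, together with $\sum_uq_u\equiv2$, gives

$$\tfrac12\Delta(x,y)\le\Psi(y)-\Psi(x)-\sum_u(q_u(y)-q_u(x))\ln q_u(x).$$

Summing over $y$,

$$\tfrac12\sum_yw_{xy}\Delta(x,y)\le-(L\Psi)(x)+\sum_u(L\pi_u)(x)\ln q_u(x).$$

Multiply by $\pi_v(x)$ and sum over $x$. The first term on the right contributes $-\Psi^TL\pi_v$. This is zero because $\Psi$ is constant on $\bar S$, while $L\pi_v$ is supported on $\bar S$ and sums to zero.

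The second term vanishes off $\bar S$, and $\pi_v$ vanishes on $\bar S\setminus\{v\}$, so only $x=v$ contributes. There $\sum_u(L\pi_u)(v)=0$ and $q_u(v)=1/(k+1)$ for $u\ne v$. The contribution is therefore $\bar d_v\ln(k+2)$. ∎

**Competing for Nodes** We now prove Proposition 1(a). Draw a Poisson process on $\bar S\times(0,\infty)$ with unit rate on each half-line. A point $i=(u,t)$ has score $s_i(x)=q_u(x)/t$ at node $x$. Put

$$\alpha(s)=\min(1,(s-2)_+),\qquad\beta(s)=\min(1,(2-s)_+).$$

For each point $i=(v,t)$ with $v\in S$, define

$$\phi_i(x)=r_v(x)\;\alpha(s_i(x))\;\min_{j\ne i}\beta(s_j(x)).\tag{9}$$

If $\phi_i(x)\ne0$, then $s_i(x)>2$ and all other scores at $x$ are below $2$. So the supports are disjoint. Only points with $t<2$ matter, and the family can be computed with two matrix inversions and $O(n^2)$ expected further work. It is nonnegative when all signs are $1$.

We use the Mecke formula [21]: for a Poisson process $\Pi$ with intensity $\nu$ and nonnegative or integrable $F$,

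$$\mathbb E\sum_{i\in\Pi}F(i,\Pi\setminus\{i\})=\int\mathbb E F(i,\Pi)\,\nu(di).$$

Thus sums over the points of seed $v$ become integrals over $t$ involving $\phi_{v,t}=r_v\,\alpha(q_v/t)\,B$, where $B(x)=\min_{j\in\Pi}\beta(s_j(x))$.

The number of scores above $s$ at $x$ is Poisson with mean $2/s$, whatever $x$ is. Hence $\mathbb EB(x)$ is a positive absolute constant. Also $\int_0^\infty\alpha(q/t)\,dt=q\ln(3/2)$. For an absolute constant $c_0>0$, this gives

$$\mathbb E\sum_{i\text{ of seed }v}\phi_i=c_0\,p_v.\tag{10}$$

To bound the energy, note that $\int_0^\infty\alpha(q/t)^2dt\le q/2$. Moreover, for $\chi\in\{\alpha,\beta\}$ and $a\ge b>0$,

$$\int_0^\infty(\chi(a/t)-\chi(b/t))^2\,dt\le36\,\delta(a,b).$$

Indeed, the difference vanishes for $t\ge a$, and its absolute value is at most $\min(1,3\ln(a/b))\le6(a-b)/a$. Since $(B(x)-B(y))^2\le\sum_j(\beta(s_j(x))-\beta(s_j(y)))^2$, it follows that $\mathbb E(B(x)-B(y))^2\le36\Delta(x,y)$.

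Changing the three factors of $\phi_{v,t}$ one at a time across an edge now gives

$$\int_0^\infty\mathbb E(\nabla_{xy}\phi_{v,t})^2dt\le3\Big[\tfrac12q_v(x)(\nabla_{xy}r_v)^2+36\,\delta(q_v(x),q_v(y))+18\,\pi_v(y)\Delta(x,y)\Big].$$

By Lemma 3,

$$\mathbb E\sum_{i\text{ of seed }v}\|\phi_i\|_J^2\le Cd_v\ln(k+2).\tag{11}$$

For any vector $b$, (10), (11) and Cauchy–Schwarz yield

$$c_0^2\,(b^Tp_v)^2\le Cd_v\ln(k+2)\;\mathbb E\sum_{i\text{ of seed }v}\frac{(b^T\phi_i)^2}{\|\phi_i\|_J^2}.$$

Divide by $d_v$, sum over $v$, and average over $S$. Lemma 2 gives $\mathbb E\,M(\Phi)\succeq cJ^{-1}/(H_n\ln(n+2))$. ∎

**Selection in Nearly Linear Time** Computing every $p_v$ is too expensive for Proposition 1(b). We instead build a family with small overlap and then separate it.

We use the solver of [8]. For a positive definite diagonally dominant $A$ with $m'$ nonzero entries, it approximates $A^{-1}b$ to relative $A$-norm error $\eta$ in expected time $O(m'\log^{C}n\,\log(1/\eta))$. Any failure probability can be reduced to $n^{-C}$ overall. This is harmless because $0\preceq M(\Phi)\preceq2J^{-1}$ always.

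**Lemma 4.** *Within the time bound of Proposition 1(b), one can draw vectors $u_i$ with $\|u_i\|_J=1$ such that each node lies in at most $D=O(\log^3n)$ supports and $\mathbb E\sum_iu_iu_i^T\succeq cJ^{-1}/\log^2n$.*

*Proof.* Draw $S$ as above and condition on it. Let $\ell=\lceil\log_2n\rceil$ and $\theta_j=2^{-j}$. Order $S$ randomly, and let $R_j$ consist of its first $\lceil\theta_jk\rceil$ elements.

*Locating supports.* For $1\le j<\ell$, repeat the following bit test, in the style of [22], $O(\log^2n)$ times.

1. Keep each element of $R_j$ with probability $c/\log n$, obtaining $R'$.
2. For each bit position of the node labels, compute $\sum_{u\in R'}\pm\pi_u$ to uniform accuracy $\theta_j/4$. The sign of $\pi_u$ is given by that bit of $u$.
3. Let each $x\notin S$ read a label from the signs of these sums at $x$.

Each sum in step 2 takes one solve, with $1/\eta$ polynomial in $nW$. For $v\in R_j$, let $U_{v,j}$ consist of $v$ and all nodes that ever read $v$. For each $j$, a node belongs to $O(\log^2n)$ of these sets.

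Condition on $v\in R_j$, and let $x\notin S$ have $\pi_v(x)\ge\theta_j$. The sum $\sum_{u\in R_j\setminus\{v\}}\min(\pi_u(x)/\theta_j,1)$ has mean at most $2$. Chernoff bounds apply to sampling without replacement [23], so it is $O(\log n)$ except with probability $n^{-4}$.

On that event, Markov's inequality shows that each repetition has probability $\Omega(1/\log n)$ of satisfying both $v\in R'$ and $\sum_{u\in R'\setminus\{v\}}\pi_u(x)<\theta_j/2$. In that case $x$ reads $v$. A union bound shows that $U_{v,j}\supseteq\{x:|p_v(x)|\ge\theta_j\}$ except with probability at most $1/n\le\theta_j$.

*Local solves.* Let $g_{v,j}$ be the $J$-orthogonal projection of $p_v$ onto the vectors supported on $U=U_{v,j}$. Since $U\cap S=\{v\}$, it equals $d_v(J_{UU})^{-1}e_v$. Put $g_{v,0}=0$. For the single $v\in R_\ell$, take $U_{v,\ell}=(V\setminus S)\cup\{v\}$, so that $g_{v,\ell}=p_v$.

Let $[f]_\theta$ denote $f$ clipped to $[-\theta,\theta]$. Clipping is odd, monotone and $1$-Lipschitz, so (1) and (4) give

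$$\|[p_v]_\theta\|_J^2\le p_v^TJ[p_v]_\theta=\theta d_v\qquad(\theta\le1).$$

When the support has been located, $p_v-[p_v]_{\theta_j}$ is supported on $U_{v,j}$. Otherwise the squared projection error is still at most $d_v$. Hence $\mathbb E[\|p_v-g_{v,j}\|_J^2\mid v\in R_j]\le2\theta_jd_v$ for all $j$.

Put $f_{v,j}=g_{v,j}-g_{v,j-1}$ for $1\le j\le\ell$ and $v\in R_j$. By symmetry among the other seeds, the law of $R_{j-1}$ given $v\in R_j$ equals its law given $v\in R_{j-1}$. Therefore

$$\sum_{j=1}^{\ell}\mathbb E[f_{v,j}\mid v\in R_j]=p_v,\qquad\mathbb E[\|f_{v,j}\|_J^2\mid v\in R_j]\le12\theta_jd_v.$$

Output the vectors $u_{v,j}=f_{v,j}/\|f_{v,j}\|_J$, in which the unknown factor $d_v$ cancels. Since $\Pr(v\in R_j)\ge\theta_j$, Cauchy–Schwarz gives

$$(b^Tp_v)^2\le12\,\ell\,d_v\;\mathbb E\sum_{j:\,v\in R_j}(b^Tu_{v,j})^2.$$

Lemma 2 now yields the matrix inequality. The overlap is $O(\log^3n)$, so the local systems have total size $O((m+n)\log^3n)$.

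It suffices to solve them with $\eta=n^{-3}$. This changes the constant $12$, and it replaces $p_v$ in the telescoping sum by a vector within $J$-distance $n^{-3}\sqrt{d_v}$. With that replacement, the expectation in Lemma 2 is still at least $(1/(2H_n)-n^{-5})J^{-1}$. ∎

*Proof of Proposition 1(b).* Condition on the family from Lemma 4, which has at most $nD$ members. Say that $i$ *touches* an edge if $u_i$ is nonzero at one of its ends. At most $2D$ indices touch any edge. Put $\omega_i(xy)=w_{xy}(\nabla_{xy}u_i)^2$, so that $\sum_e\omega_i(e)=1$.

Within an index set $I$, define the load of $i$ as the sum of $\sum_{j\in I}\omega_j(e)$ over the edges $e$ that $i$ touches. The loads sum to at most $2D|I|$, so at least half of them are at most $4D$. Remove those indices as one class and repeat. This gives $G=\lfloor\log_2(nD)\rfloor+1$ classes, some possibly empty, within which every load is at most $4D$.

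Choose a class uniformly, and keep each of its members independently with probability $\rho\le1/(6D)$. For a kept $i$, let $z_i(x)$ be $u_i(x)$ clipped at the largest $|u_j(x)|$ among the other kept indices, taken to be $0$ if there are none. Put $\phi_i=u_i-z_i$. Only the strictly largest entry at a node survives, so the supports are disjoint.

The difference $\nabla_ez_i$ vanishes unless both $i$ and another kept index touch $e$. Its absolute value is at most the largest $|\nabla_eu_j|$ over kept $j$, including $i$. Consequently

$$\mathbb E[\|z_i\|_J^2\mid i\text{ kept}]\le\rho(2D+4D)\le1,\qquad\mathbb E[\|\phi_i\|_J^2\mid i\text{ kept}]\le4.$$

The vector $\bar z_i=\mathbb E[z_i\mid i\text{ kept}]$ is supported within the support of $u_i$. By Jensen's inequality and (2), $\sum_i\bar z_i\bar z_i^T\preceq12\rho D^2J^{-1}$. Cauchy–Schwarz then gives

$$\mathbb E\,M(\Phi)\succeq\frac{\rho}{4G}\sum_i(u_i-\bar z_i)(u_i-\bar z_i)^T\succeq\frac\rho G\Big(\frac18\sum_iu_iu_i^T-3\rho D^2J^{-1}\Big).$$

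Average over the family and take $\rho=c/(D^2\log^2n)$ with $c$ small. The right side becomes at least $cJ^{-1}/\log^{11}n$. Forming the classes and clipping take time $O((m+n)DG)$. ∎

## 5 Lower Bounds

Parts (a)–(c) of the next proposition show that $\Omega(n)$ iterations can be needed if the forest is fixed, if it keeps its original weights, or if the model is unrestricted. Part (d) shows that some power of $\log n$ is unavoidable in Theorem 1.

**Proposition 2.** *Each statement holds for infinitely many $n$.*

*(a) For some walk-summable $J$ of bounded degree, every symmetric invertible $J_{\mathcal T}$ of tree-width at most $k$, where $k\ge1$, gives $J_{\mathcal T}^{-1}K$ spectral radius at least $1-Ck/n$.*

*(b) For the same $J$, every sequence of spanning forests with the splitting of [1] has $\|P_t\|\ge1-\sqrt{Ct/n}$.*

*(c) For some $J\succ0$ of bounded degree, every sequence of forest-structured $J_{\mathcal T_s}\succeq J$ has $\|P_t\|\ge1-\sqrt{Ct/n}$.*

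*(d) For some walk-summable $J$, every such sequence has $\|P_t\|\ge1-\big(Ct/\sqrt{\log n}\big)^{1/2}$.*

*Proof.* (a) Let $J=L+I/n$, where $L$ is the Laplacian of a $3$-regular expander. We may assume $k+1\le n/6$. Deleting at most $k+1$ nodes separates the graph of $J_{\mathcal T}$ into parts $A,B$ of size at most $2n/3$.

The vectors $f_\pm=\mathbf 1_A\pm\mathbf 1_B$ have equal $J_{\mathcal T}$-energy. However, $\|f_+\|_J^2\le3k+4$, while expansion gives $\|f_-\|_J^2\ge cn$. A spectral radius of $1-\epsilon<1$ implies $\epsilon J_{\mathcal T}\preceq J\preceq2J_{\mathcal T}$. Hence $\epsilon\|f_-\|_J^2\le2\|f_+\|_J^2$, which proves (a).

The other parts use a common bound. For a unit vector $a$, put $a_s=P_sa$ and $a_0=a$. Since $a_{s-1}^TN_sa_{s-1}\le\|a_{s-1}\|^2-\|a_s\|^2$, Cauchy–Schwarz gives

$$1-a^TP_ta=\sum_sa^TN_sa_{s-1}\le\Big(\sum_sa^TN_sa\Big)^{1/2}.$$

Let $\Pi_Z$ be the orthogonal projection onto a subspace $Z$. Averaging over an orthonormal basis of $Z$ shows that

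$$\operatorname{tr}(\Pi_ZN_s)\le\epsilon\dim Z\ \text{ for all }s\quad\Longrightarrow\quad\|P_t\|\ge1-\sqrt{\epsilon t}.\tag{12}$$

(b) The splitting of [1] keeps the forest entries and adds the absolute values of the deleted entries to the diagonal. Here $J_{\mathcal T}$ has diagonal entries at least $3$, and a forest of maximum degree $3$ has adjacency norm at most $2\sqrt2$. So $J_{\mathcal T}\succeq I/6$. The constant vectors form an eigenspace $Z$ of $J$ with eigenvalue $1/n$, and (12) applies with $\epsilon=6/n$.

For (c) and (d), we decompose a forest-structured $J_{\mathcal T}\succeq J$. In round $i=1,\dots,j$, delete a centroid from every component $B$ with more than $n2^{-i}$ nodes. By the block inversion formula, each deletion splits off one rank-one term:

$$J_{\mathcal T}^{-1}=\sum_B\phi_B\phi_B^T+E.$$

Here $\phi_B$ is supported on $B$, and $\|\phi_B\|_J\le1$ because $\phi_B\phi_B^T\preceq J^{-1}$. Round $i$ uses fewer than $2^i$ sets, which are disjoint. The matrix $E$ is block diagonal, with blocks $((J_{\mathcal T})_{UU})^{-1}\preceq(J_{UU})^{-1}$ on sets of size $|U|\le n2^{-j}$.

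(c) Expander codes [24] provide a constant $j$ and zero-one matrices $A$ with $n$ columns, at most $n/2$ rows, and bounded row and column sums, with the following property. Every nonempty set of at most $n2^{-j}$ columns has a row meeting it exactly once. Such sets of columns are therefore linearly independent over $\mathbb R$.

Let $J=A^TA+\eta I$ and $Z=\ker A$, so that $\dim Z\ge n/2$. Then $\|E\|$ is bounded independently of $\eta$ and of $J_{\mathcal T}$. For small $\eta$, we get $\operatorname{tr}(\Pi_ZN_s)\le2^{j+1}+\eta n\|E\|\le C$. Now apply (12).

(d) Let $J=L+I$ on the hypercube $\{\pm1\}^d$, and let $Z$ be the $d$-dimensional space of linear functions, on which $J=3I$. For a set $B$ of density $\nu=|B|/n$, the logarithmic Sobolev inequality of the cube [25] gives $J_{BB}\succeq(1+\ln(1/\nu))I$. The sub-Gaussian tails of linear functions give $\|\Pi_Z\phi\|^2\le C\nu(1+\ln(1/\nu))\|\phi\|^2$ for $\phi$ supported on $B$.

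Together these imply $\|\Pi_Z\phi_B\|^2\le C|B|/n$, so each round contributes at most $C$ to the trace. They also give $\|E\|\le C/j$. Thus $\operatorname{tr}(\Pi_ZN_s)\le C(j+d/j)$. Take $j=\lceil\sqrt d\,\rceil$ and apply (12). ∎

## 6 Conclusion

This paper showed that the covariance of every walk-summable GMRF is approximated, within a factor $O(\log^2n)$, by an average of covariances of dominating forest models. This settles the trade-off raised in [1] for such models, up to logarithmic factors. A fixed subgraph can need tree-width nearly linear in $n$ to converge in polylogarithmically many iterations, whereas changing and reweighted subgraphs need only tree-width one.

The best possible approximation factor lies between $\sqrt{\log n}$ and $\log^2n$, up to constants, and we have not determined it. It also remains open whether the factor $\log^2n$ can be attained in nearly linear time, and which models beyond the walk-summable ones admit such approximations.
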